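# On the necessity of understating the error scale in a deconvolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is to be estimated from one contaminated sample. The error law is self-decomposable and known up to a scale in a compact interval. Suppose that its characteristic function decays faster than every power, as for normal errors. Then, in every model closed under passing to subpopulations, the density can be estimated consistently if and only if the scale can be estimated consistently *from below*. For the other self-decomposable errors, such as Laplace errors, any consistent estimator of the scale suffices. In the identified model where the signal contains no further error component, a universally $L_1$-consistent estimator exists in the second case. In the first case, no estimator has a smaller worst-case limiting $L_1$-risk than the zero function. For normal errors we also find the minimax rate over Sobolev densities that vanish on a known interval and have at least half of their mass in a known bounded set.

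## 1 Introduction

In density deconvolution one observes

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

where all variables on the right are independent, the $X_j$ have the density $f$ of interest, and the $\varepsilon_j$ have density $g$. If $g$ is known and its Fourier transform has no zeros, a single estimator is $L_1$-consistent for every $f$ (Devroye (1989)). The smoothness of $g$ then affects only the rate of convergence (Fan (1993)).

Meister (2004) studied the kernel deconvolution estimator computed with a wrong error density. Its mean integrated squared error (MISE) may tend to infinity, even if the errors are normal and their variance is overstated by an arbitrarily small amount. He concluded that supersmooth errors are more dangerous than smooth ones, and that a doubtful normal variance should be set low. His results concern one family of linear estimators. We ask whether these two rules belong to that family or to the problem itself.

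Later work has concentrated on conditions under which the sample identifies the error. For normal errors, Matias (2002) estimates the variance consistently when $X$ has a finite mean and no normal component. Butucea and Matias (2005) and Meister (2006) obtain rates for $f$ under prescribed lower bounds on its Fourier transform. Schwarz and Van Bellegem (2010) prove identifiability when $X$ avoids a set of positive Lebesgue measure, and estimate its distribution under a slightly stronger condition. Kneip, Simar and Van Keilegom (2015) and Kotekal (2024) use restrictions on the support. Other identifying assumptions appear in Delaigle and Hall (2016) and Gassiat, Le Corff and Lehéricy (2022). To our knowledge, it has not been decided whether Devroye's theorem survives when the error scale is unknown but identified.

We decide this for all self-decomposable errors, with the scale in a compact interval. The theorem survives exactly when the Fourier transform of the error has a polynomial lower bound. For normal errors it fails, even in the identified model of Schwarz and Van Bellegem and however short the interval is.

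The reason is our main result, theorem 1. For errors of the normal kind, and for models closed under passing to subpopulations, the existence of a consistent density estimator is *equivalent* to the existence of a consistent scale estimator that errs on the low side. Both of Meister's rules thus describe limits on all estimators.

Several tools are borrowed. Category arguments against consistency go back to Le Cam and Schwartz (1960) and Freedman (1965). One-sided bounds from neighbourhoods of the empirical distribution are due to Donoho (1988), and countable decompositions of a model are used by Dembo and Peres (1994). The main new step is lemma 3, which applies the category argument to the subpopulations of a signal.

Section 2 contains the equivalence. Section 3 classifies the error families and relates them to Meister's distance. Section 4 treats concrete models and a minimax rate. Section 5 lists practical consequences, and section 6 contains the proofs.

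## 2 Consistent estimation

We write $\psi_h$ for the Fourier transform of $h$. Let $I=[a,b]$ with $0<a<b$, let $(g_\sigma)_{\sigma\in I}$ be error densities, and put $\psi_\sigma=\psi_{g_\sigma}$. Throughout, the family is assumed to be *nested*. This means:

- $\psi_\sigma(t)$ has no zeros and is continuous in $\sigma$;
- for $\sigma<\tau$ there is a nondegenerate infinitely divisible law $Q_{\sigma,\tau}$ with $g_\tau=g_\sigma*Q_{\sigma,\tau}$.

We put $Q_{\sigma,\sigma}=\delta_0$. The family is called *diffuse* if $Q_{\sigma,\tau}$ has a density whenever $\sigma<\tau$. It is called *atomic* if the mass of the largest atom of $Q_{\sigma,\tau}$ tends to one, uniformly, as $\tau-\sigma\to0$. Normal errors with standard deviation $\sigma$ form a diffuse family, and Laplace errors with scale $\sigma$ form an atomic one.

A *model* $\mathcal M$ is any nonempty set of pairs $(f,\sigma)$, where $f$ is a density and $\sigma\in I$. The law of an observation is denoted by $P_{f,\sigma}$. Estimators are measurable functions of the data and may depend on $\mathcal M$. Estimators of $\sigma$ take values in $I$. We say that, on $\mathcal M$,

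- $f$ is *estimable* if some estimator satisfies $E_{f,\sigma}\|\hat f_n-f\|_1\to0$ at every pair;
- $\sigma$ is *estimable* if some estimator satisfies $\hat\sigma_n\to\sigma$ in probability at every pair;
- $\sigma$ is *estimable from below* if such an estimator can be chosen with $P_{f,\sigma}(\hat\sigma_n\le\sigma)\to1$ at every pair.

No uniformity is required. To measure the extent of a failure we use

$$R(\mathcal M):=\inf_{(\hat f_n)}\ \sup_{(f,\sigma)\in\mathcal M}\ \limsup_{n\to\infty}E_{f,\sigma}\|\hat f_n-f\|_1 .$$

The estimator $\hat f_n=0$ shows that $R(\mathcal M)\le1$.

A model is *solid* if, together with $(f,\sigma)$, it contains $(f',\sigma)$ for every density $f'$ bounded by a multiple of $f$. These $f'$ are the densities of the subpopulations of $f$. Assumptions on the support define solid models, and so do finiteness of moments, boundedness and square integrability. Smoothness assumptions do not.

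With the empirical characteristic function $\hat\psi_n$ and an estimated scale, the usual deconvolution estimator is

$$\hat f_n(x)=\frac1{2\pi}\int e^{-itx}L(t/\omega_n)\,\frac{\hat\psi_n(t)}{\psi_{\hat\sigma_n}(t)}\,dt. \tag{2.1}$$

Unless stated otherwise, $L(t)=(1-|t|)_+$. For the $L_1$-loss we pass to

$$\check f_n=\hat f_n^{\,+}\,1_{[-x_n,x_n]},\qquad x_n=\sup\Big\{x\ge0:\int_{-x}^x\hat f_n^{\,+}\le1\Big\}\le\infty. \tag{2.2}$$

**Lemma 1** *Assume that $\sigma$ is estimable from below on $\mathcal M$, or that $\sigma$ is estimable and the family is atomic. Then $\hat\sigma_n$ and $\omega_n$ can be chosen so that $E_{f,\sigma}\|\check f_n-f\|_1\to0$ at every pair in $\mathcal M$, and $E_{f,\sigma}\|\hat f_n-f\|_2^2\to0$ at every pair in $\mathcal M$ with $f\in L_2$.*

For the converse, call $B\subset\mathcal M$ *shielded with width* $\lambda>0$ if there are no pairs $(f_m,\sigma_m)\in B$ and $(f,\tau)\in\mathcal M$ such that

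$$P_{f_m,\sigma_m}\to P_{f,\tau}\ \text{ weakly}\qquad\text{and}\qquad\sigma_m\to\sigma\in[\tau-\lambda,\tau). \tag{2.3}$$

In words, pairs from $B$ cannot imitate a pair of the model that has a slightly larger scale.

**Lemma 2** *If $\sigma$ is estimable on $\mathcal M$ and $\mathcal M$ is a countable union of shielded sets, then $\sigma$ is estimable from below.*

**Lemma 3** *If the family is diffuse, $\mathcal M$ is solid and $R(\mathcal M)<1$, then $\mathcal M$ is a countable union of shielded sets.*

These lemmas lead to the main result.

**Theorem 1**

*(a) Let the family be diffuse and $\mathcal M$ solid. Then $f$ is estimable if and only if $\sigma$ is estimable from below. If $\sigma$ is estimable, but not from below, then $R(\mathcal M)=1$.*

*(b) Let the family be atomic and $\mathcal M$ arbitrary. Then $f$ is estimable if and only if $\sigma$ is estimable.*

*(c) In both settings, if all densities in $\mathcal M$ belong to $L_2$, then $f$ is estimable if and only if the MISE of some estimator tends to zero at every pair.*

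So, for a diffuse family and a solid model with estimable scale, $R(\mathcal M)$ is either $0$ or $1$. By lemma 1, whenever any method is consistent in either setting, the estimator (2.1), (2.2) with a suitable $\hat\sigma_n$ is consistent too.

## 3 Types of error families

A law is *self-decomposable* if, for every $c\in(0,1)$, a variable $\varepsilon$ with this law is distributed as $c\varepsilon$ plus an independent variable. In other words, raising the scale amounts to adding further noise. Normal, stable, Student, logistic, Laplace and gamma laws have this property; see Sato (1999) and Steutel and van Harn (2004).

**Lemma 4** *Let $g$ be a self-decomposable density and $g_\sigma=\sigma^{-1}g(\cdot/\sigma)$. This family is nested, and exactly one of the following holds.*

*(a) $|\psi_g(t)|\ge c(1+|t|)^{-\beta}$ for some $c,\beta>0$, and the family is atomic.*

*(b) $\psi_g$ decays faster than every power, and the family is diffuse.*

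Laplace and gamma errors fall under (a). Normal, stable, Student and logistic errors fall under (b). Theorem 1 also covers parameters other than scales. For example, $\psi_\sigma(t)=(1+t^2)^{-\sigma}$ defines a diffuse family, so an unknown degree of ordinary smoothness behaves like an unknown normal variance.

The two types are distinguished by the distance of Meister (2004),

$$d_{\mathcal F}(g_\sigma,g_\tau)=\frac1{2\pi}\sup_{f\in\mathcal F}\int|\psi_f|^2\,\Big|\frac{\psi_\sigma}{\psi_\tau}-1\Big|^2 .$$

Let $\mathcal F$ consist of the densities with $\|f\|_2\le1$.

- In an atomic family, $|\psi_\tau/\psi_\sigma|\ge1/2$ when $\tau$ is close to $\sigma$. Then $d_{\mathcal F}(g_\sigma,g_\tau)\le9$.
- In a diffuse family, $d_{\mathcal F}(g_\sigma,g_\tau)=\infty$ for all $\tau>\sigma$. Indeed, $|\psi_\sigma/\psi_\tau|\to\infty$ by the Riemann–Lebesgue lemma. Now insert $f_0(x)(1+\cos Tx)$ and let $T\to\infty$, where $f_0$ is a density with $\|f_0\|_2\le1/2$ and compactly supported Fourier transform.

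## 4 Selection of the error scale

The pairs $(f,\tau)$ and $(f*Q_{\sigma,\tau},\sigma)$ generate the same observations. The usual way to remove this ambiguity is to attribute as much as possible to the error. This gives the model

$$\mathcal M^*:=\{(f,\sigma):\ f\ne\mu*Q_{\sigma,\tau}\ \text{ for all laws }\mu\text{ and all }\tau\in(\sigma,b]\}.$$

For normal errors, $\mathcal M^*$ contains every pair in which $f$ has no normal component. The next lemma extends the consistency results of Matias (2002) and Schwarz and Van Bellegem (2010).

**Lemma 5** *On $\mathcal M^*$ there is a consistent estimator $\tilde\sigma_n$ with $P_{f,\sigma}(\tilde\sigma_n\ge\sigma)\to1$. The distribution function of $X$ can be estimated consistently in the supremum norm.*

Thus $\mathcal M^*$ is identified. However, $\tilde\sigma_n$ errs on the high side.

**Theorem 2** *If the family is atomic, $f$ is estimable on $\mathcal M^*$. If it is diffuse, $R(\mathcal M^*)=1$. In particular, for a self-decomposable error with unknown scale in $I$, the density is estimable on $\mathcal M^*$ if and only if $|\psi_g|$ has a polynomial lower bound.*

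For normal errors, theorem 1 separates identifying assumptions that look much alike.

**Theorem 3** *Let the errors be normal and $\mathcal M=\mathcal F\times I$. For each class below, $\mathcal M\subset\mathcal M^*$.*

*(a) Let $E$ be a Borel set such that $E$ and its complement have positive measure. Let $\mathcal F=\mathcal F_E$ consist of all densities vanishing on $E$. If $E$ contains an open interval up to a null set, $f$ is estimable. Otherwise $R(\mathcal M)=1$.*

*(b) If $\mathcal F$ consists of all densities vanishing on some open interval, $f$ is estimable. If it consists of all densities vanishing on some set of positive measure, $R(\mathcal M)=1$.*

*(c) Let $\ell$ be continuous with $\ell(x)/x^2\to\infty$ as $|x|\to\infty$. If $\mathcal F=\{f:\int e^{\ell}f<\infty\}$, then $f$ is estimable. If $\mathcal F=\{f:\int e^{jx^2}f(x)\,dx<\infty\text{ for all }j\}$, then $R(\mathcal M)=1$.*

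The next theorem shows that an unbounded MISE is not special to linear estimators. For normal errors it also shows that smoothness without known bounds does not help. Let $\mathcal S$ be the space of square integrable densities with the norm $\|\cdot\|_1+\|\cdot\|_2$. For normal errors, $\mathcal S$ may instead be the space of $C^\infty$ densities with all derivatives integrable, with the seminorms $\|f^{(j)}\|_1$. Both spaces are completely metrizable.

**Theorem 4** *Let the family be diffuse. Let $\hat f_n$ be any estimator with $\|\hat f_n-f\|_2\to0$ in probability at all pairs $(f,\tau)$ with $f\in C_c^\infty$ and $\tau\in I$. Then, for each $\sigma\in[a,b)$, all $f$ in a dense $G_\delta$-subset of $\mathcal S$ satisfy*

$$(f,\sigma)\in\mathcal M^*\qquad\text{and}\qquad\limsup_{n\to\infty}E_{f,\sigma}\|\hat f_n-f\|_2^2=\infty .$$

Finally, we determine the cost of the unknown variance when a gap in the support is known. For $s>0$ and $S\ge4$, let $\mathcal F_s$ be the class of densities with

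$$f=0\ \text{ on }[-1,1],\qquad\int_{-S}^Sf\ge\tfrac12,\qquad\int(1+t^2)^s|\psi_f(t)|^2dt\le C_0 .$$

Put $m=\lfloor\sqrt{\log n}/(4eb)\rfloor$ and $k(x)=(\sin(ex)/(ex))^{2m}$. For $n$ so large that $m\ge1$, define

$$\hat\theta(\rho)=\frac1{2\pi}\int\psi_k(t)\hat\psi_n(t)e^{\rho^2t^2/2}dt,\qquad\hat\sigma_n=\min\{\rho\in I:\hat\theta(\rho)\le2e^{-2m}\}, \tag{4.1}$$

with $\min\emptyset=b$. This is the smallest scale at which deconvolution appears to empty the gap.

**Theorem 5** *Let the errors be normal and let $C_0$ be sufficiently large, depending on $s$. Then*

$$\inf_{\hat f_n}\ \sup_{f\in\mathcal F_s,\ \sigma\in I}E_{f,\sigma}\|\hat f_n-f\|_2^2\ \asymp\ (\log n)^{-\min(s,2)/2}.$$

*The rate is attained by (2.1) with $L=1_{[-1,1]}$, $\omega_n=\sqrt{\log n}/(2b)$ and the scale (4.1). For large $n$, uniformly on $\mathcal F_s\times I$, this scale satisfies $\sigma-C(\log n)^{-1/2}\le\hat\sigma_n\le\sigma$ with probability at least $1-n^{-1/2}$.*

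With known variance, the rate $(\log n)^{-s}$ is achieved. Not knowing it halves the exponent, and smoothness beyond $s=2$ brings no further gain.

## 5 Consequences

The results suggest three rules for an error of known shape and unknown scale.

- For normal errors and other diffuse families, identifiability does not guarantee that the density can be estimated. In a solid model, one has to check that the assumptions provide a consistent *lower* bound for the scale. If they do, the ordinary kernel estimator suffices. If they do not, no method is consistent throughout the model.
- For normal errors, a gap in the support provides such a bound, even when its position is unknown. So does a specified tail condition that is lighter than every normal tail.
- For Laplace errors and other atomic families, the direction in which a consistent scale estimator errs does not affect consistency.

## 6 Proofs

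Let $\hat P_n$ be the empirical distribution and $\|\cdot\|_K$ the supremum distance between distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely $\|\hat P_n-P_{f,\sigma}\|_K<n^{-1/4}$ for all large $n$. We use four elementary facts.

**(F1)** If laws $\mu_m$ converge weakly to $\mu$ and $h\in L_p$ with $p\in\{1,2\}$, then $\|\mu_m*h-\mu*h\|_p\to0$. This follows from Skorokhod's representation and the continuity of translations in $L_p$.

**(F2)** Let $\sigma_m\to\sigma$. If $\mu_m\to\mu$ weakly, then $\mu_m*g_{\sigma_m}\to\mu*g_\sigma$ in $L_1$, by (F1) applied to $\mu_m*Q_{a,\sigma_m}$ and $g_a$. Conversely, suppose that $\mu_m*g_{\sigma_m}$ converges weakly to a law $P$. By Lévy's continuity theorem, $\mu_m$ then converges weakly to a law with Fourier transform $\psi_P/\psi_\sigma$. In particular, (2.3) implies $f_m\to f*Q_{\sigma,\tau}$ weakly.

**(F3)** For a statistic with values in $[0,2]$, the expectations under samples of size $n$ from densities $h$ and $h'$ differ by at most $n\|h-h'\|_1$.

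**(F4)** The law $Q_{\sigma,\tau}$ is weakly continuous on the compact set $a\le\sigma\le\tau\le b$. Hence

$$\kappa(\lambda):=\sup_{0\le\tau-\sigma\le\lambda}\int\min(|z|,1)\,Q_{\sigma,\tau}(dz)\to0\qquad(\lambda\to0).$$

**Proof of lemma 1:**

We begin with a property of (2.2) that holds for any estimator:

$$\int_{-x}^x|\hat f_n-f|\to0\ \text{ in probability for all }x\quad\Longrightarrow\quad E\|\check f_n-f\|_1\to0. \tag{6.1}$$

Given $\eta\in(0,1)$, choose $x$ with $\int_{-x}^xf=1-\eta$. If $\int_{-x}^x|\hat f_n-f|<\eta$, then $x_n\ge x$, and $\check f_n$ has mass at most $2\eta$ outside $[-x,x]$. So $\|\check f_n-f\|_1\le4\eta$. Since this loss never exceeds $2$, (6.1) follows.

Apply the given scale estimator to $m=\lfloor\sqrt n\rfloor$ disjoint blocks of $m$ observations, and let $\hat\sigma_n$ be the median of the results. Fix $(f,\sigma)\in\mathcal M$. By Hoeffding's inequality there are $\gamma_n\to0$ and events $A_n$, with $P(A_n^c)\le e^{-m/8}$ for large $n$, on which $|\hat\sigma_n-\sigma|\le\gamma_n$. Under the first assumption we can also require $\hat\sigma_n\le\sigma$ on $A_n$.

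Let $\omega_n\to\infty$ so slowly that $V_n:=\int_{-\omega_n}^{\omega_n}|\psi_b|^{-2}=o(n)$. Let $\bar f_n$ be (2.1) with $\hat\psi_n$ replaced by $\psi_f\psi_\sigma$. As $|\psi_{\hat\sigma_n}|\ge|\psi_b|$, Parseval's identity gives

$$E\|\hat f_n-\bar f_n\|_2^2\le V_n/n,\qquad\|\hat f_n\|_2^2\le V_n .$$

On $A_n$, for large $n$, we have $\bar f_n=K_n*f*M$. Here $K_n$ is the Fejér kernel, and the finite signed measure $M$ is given as follows.

- If $\hat\sigma_n\le\sigma$, then $M=Q_{\hat\sigma_n,\sigma}$.
- Otherwise the family is atomic, and $Q_{\sigma,\hat\sigma_n}=\delta_c*(\delta_0-\nu)$, where $c$ is the position of the largest atom. The total variation of $\nu$ tends to zero uniformly on $A_n$, and so does $c$ by (F4). Then $M=\delta_{-c}*\sum_{j\ge0}\nu^{*j}$.

In both cases,

$$\|\bar f_n-f\|_p\le\|f*M-f\|_p+\|K_n*f-f\|_p\to0$$

uniformly on $A_n$. This holds for $p=1$, and for $p=2$ if $f\in L_2$. The first claim now follows from (6.1). The second follows because $V_nP(A_n^c)\to0$. ∎

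**Proof of lemma 2:**

Let $\mathcal M=\bigcup_jB_j$, where $B_j$ is shielded with width $\lambda_j$. Widths may be reduced, so we assume $\lambda_j\le1/j$. Let $\tilde\sigma_n$ be consistent. Call $(f',\sigma')$ *admissible* if, for some $j$,

$$(f',\sigma')\in B_j,\qquad\|P_{f',\sigma'}-\hat P_n\|_K<n^{-1/4},\qquad\sigma'>\tilde\sigma_n-\lambda_j .$$

Let $\hat\sigma_n$ be the infimum of the admissible $\sigma'$, and $b$ if there are none. Admissibility of a given pair is an open condition on $(Y_1,\dots,Y_n,\tilde\sigma_n)$. Thus $\hat\sigma_n$ is an upper semicontinuous function of this vector, hence measurable.

Let $(f,\tau)\in\mathcal M$ be the true pair. Choose $\gamma_n\to0$ such that the events

$$A_n=\{\|\hat P_n-P_{f,\tau}\|_K<n^{-1/4},\ |\tilde\sigma_n-\tau|\le\gamma_n\}$$

have probability tending to one. For large $n$ the true pair is admissible on $A_n$, so $\hat\sigma_n\le\tau$ there.

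Suppose that, for some $\eta>0$ and infinitely many $n$, an outcome in $A_n$ gives $\hat\sigma_n<\tau-\eta$. Then there are pairs $(f_n,\sigma_n)\in B_{j_n}$ with

$$\|P_{f_n,\sigma_n}-P_{f,\tau}\|_K<2n^{-1/4},\qquad\tau-\gamma_n-\lambda_{j_n}<\sigma_n<\tau-\eta .$$

Since $\lambda_j\le1/j$, the indices $j_n$ are bounded. Along a subsequence, $j_n=j$ is constant and $\sigma_n$ converges to a point of $[\tau-\lambda_j,\tau)$. This contradicts the shielding of $B_j$. Hence $\hat\sigma_n\to\tau$ in probability. ∎

**Proof of lemma 3:**

Choose $\eta\in(0,1/4)$ and an estimator such that

$$r_n(f,\sigma):=E_{f,\sigma}\min\{\|\hat f_n-f\|_1,2\}$$

satisfies $\limsup_nr_n<1-4\eta$ at every pair in $\mathcal M$. By (F3), $r_n(\cdot,\sigma)$ is continuous in $L_1$, and any two pairs satisfy

$$\|f-f'\|_1\le r_n(f,\sigma)+r_n(f',\sigma')+n\|f*g_\sigma-f'*g_{\sigma'}\|_1 . \tag{6.2}$$

Let $W$ be the set of Borel functions $w:\mathbb R\to[0,1]$. Write $f^w=wf/\int wf$ whenever $\int wf>0$. Let $U\subset W$ be the countable set of continuous, piecewise linear functions with compact support and finitely many vertices, all rational.

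*Step 1: the decomposition.* Fix $(f,\sigma)\in\mathcal M$. Under the pseudometric $\int|w-w'|f$, the space $W$ is complete and $U$ is dense. Consider the nonempty open set

$$O=\Big\{w\in W:\int|w-\eta|f<\eta^2\Big\}.$$

The map $w\mapsto f^w$ is continuous from $O$ to $L_1$, and $(f^w,\sigma)\in\mathcal M$ because $\mathcal M$ is solid. Hence the sets

$$\{w\in O:\ r_n(f^w,\sigma)\le1-4\eta\ \text{ for all }n\ge N\},\qquad N\in\mathbb N,$$

are closed in $O$ and cover it. By Baire's theorem, one of them contains a ball. So there are $N\in\mathbb N$, $u\in U$ and a rational $\rho\in(0,\eta^2]$ such that

$$\int|u-\eta|f<\eta^2,\qquad r_n(f^w,\sigma)\le1-4\eta\quad\text{whenever } n\ge N,\ w\in W,\ \int|w-u|f<\rho. \tag{6.3}$$

Let $B(N,u,\rho)$ be the set of all pairs in $\mathcal M$ that satisfy (6.3). These countably many sets cover $\mathcal M$.

Fix one of them, $B$. Let $\Lambda\ge1$ be a Lipschitz constant of $u$, and choose $\lambda>0$ with $\Lambda\kappa(\lambda)<\rho$. We show that $B$ is shielded with width $\lambda$. Suppose, on the contrary, that (2.3) holds.

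*Step 2: a rapidly oscillating subpopulation.* Let $q$ be the density of $Q_{\sigma,\tau}$, and let $X\sim f$ and $Z\sim q$ be independent. By (F2), $f_m\to f*q$ weakly. Together with (6.3) and the choice of $\lambda$, this gives

$$E|u(X+Z)-\eta|\le\eta^2,\qquad E|u(X+Z)-u(X)|<\rho\le\eta^2 .$$

Therefore $Eu(X)\ge\eta-2\eta^2\ge\eta/2$, and

$$\int u\,(f^u*q)=\frac{E\,u(X)u(X+Z)}{E\,u(X)}\le\eta+\frac{\eta^2}{E\,u(X)}\le3\eta .$$

Let $w_T$ be the indicator of $\{x:Tx-\lfloor Tx\rfloor<u(x)\}$. As $T\to\infty$, we have $\int w_Th\to\int uh$ for all $h\in L_1$. This is immediate for indicators of bounded intervals and extends by approximation. Thus $f^{w_T}\to f^u$ weakly, and $f^{w_T}*q\to f^u*q$ in $L_1$ by (F1).

The set $\{w_T=1\}$ has probability one under $f^{w_T}$. Under $f^{w_T}*q$ its probability tends to $\int u\,(f^u*q)\le3\eta$. So, for large $T$,

$$\|f^{w_T}-f^{w_T}*q\|_1>2-7\eta . \tag{6.4}$$

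Next put $v_T=((w_Tf)*q)/(f*q)\in W$, with the value $0$ where the quotient is undefined. Then $(f*q)^{v_T}=f^{w_T}*q$, and

$$\int|v_T-u|\,(f*q)\ \to\ \|(uf)*q-u\cdot(f*q)\|_1\le E|u(X+Z)-u(X)|<\rho .$$

Fix $T$ so large that (6.4) holds and $\int|v_T-u|(f*q)<\rho$. Put $h=f^{w_T}$. Since $(h,\tau)\in\mathcal M$, we can also fix $n\ge N$ with $r_n(h,\tau)\le1-4\eta$.

*Step 3: its imitation from $B$.* Let $v\in W$ be continuous with $\int|v-u|(f*q)<\rho$. For large $m$ we have $\int|v-u|f_m<\rho$, so $r_n(f_m^v,\sigma_m)\le1-4\eta$ by (6.3). Moreover, $f_m^v\to(f*q)^v$ weakly.

Apply (6.2) to $(f_m^v,\sigma_m)$ and $(h,\tau)$, and let $m\to\infty$. By (F2) and the weak lower semicontinuity of the total variation norm,

$$\|(f*q)^v-h\|_1\le2-8\eta+n\,\|(f*q)^v*g_\sigma-h*g_\tau\|_1 .$$

Now let $v$ run through continuous functions in $W$ with $\int|v-v_T|(f*q)\to0$. Then $(f*q)^v\to h*q$ in $L_1$. The last term tends to zero because $q*g_\sigma=g_\tau$. We obtain $\|h*q-h\|_1\le2-8\eta$, which contradicts (6.4). ∎

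**Proof of theorem 1:**

We first show that $\sigma$ is estimable whenever $f$ is. Let $\tilde\sigma_n$ be the smallest minimizer of $\|\hat f_n*g_\rho-\hat P_n\|_K$ over a finite grid in $I$ whose mesh tends to zero. Uniformly in $\rho$, this criterion differs from $\|P_{f,\rho}-P_{f,\sigma}\|_K$ by at most $\|\hat f_n-f\|_1+\|\hat P_n-P_{f,\sigma}\|_K$.

The function $\rho\mapsto\|P_{f,\rho}-P_{f,\sigma}\|_K$ is continuous. It vanishes only at $\rho=\sigma$, since otherwise the characteristic function of a nondegenerate increment would equal one near the origin. So $\tilde\sigma_n$ is consistent.

ad (a): If $f$ is estimable, then $\sigma$ is estimable and $R(\mathcal M)=0$. If $\sigma$ is estimable and $R(\mathcal M)<1$, then $\sigma$ is estimable from below by lemmas 3 and 2. If $\sigma$ is estimable from below, then $f$ is estimable by lemma 1. These three implications give both assertions.

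ad (b): Combine the opening argument with lemma 1.

ad (c): If $f$ is estimable, lemma 1 applies by (a) or (b), and the MISE of (2.1) tends to zero. The converse follows from (6.1). ∎

**Proof of lemma 4:**

A self-decomposable law is infinitely divisible. It has a Gaussian variance $A\ge0$ and a Lévy density $k(x)/|x|$, where $k\ge0$ is nonincreasing in $|x|$ on each half-line (Sato (1999), section 15). Put $\beta=k(0+)+k(0-)\le\infty$. As $g$ is a density, $A$ and $\beta$ are not both zero.

The quotient $\psi_\tau/\psi_\sigma$ belongs to an infinitely divisible law with Gaussian variance $A(\tau^2-\sigma^2)$ and Lévy density $(k(x/\tau)-k(x/\sigma))/|x|$. By Frullani's formula, this density has total mass $\beta\log(\tau/\sigma)$. So the family is nested. Furthermore,

$$-\log|\psi_g(t)|=\frac{At^2}2+\int_0^\infty(1-\cos tx)\,\frac{k(x)+k(-x)}x\,dx,$$

and $\int_0^\eta(1-\cos tx)\,dx/x=\log|t|+O(1)$ as $|t|\to\infty$, for each $\eta>0$.

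Suppose that $A=0$ and $\beta<\infty$. Then $-\log|\psi_g(t)|\le\beta\log|t|+O(1)$. The increment $Q_{\sigma,\tau}$ is a shifted compound Poisson law with an atom of mass $(\sigma/\tau)^\beta$. This is case (a).

Otherwise $-\log|\psi_g(t)|/\log|t|\to\infty$. The increment then has a Gaussian part or an infinite, absolutely continuous Lévy measure. Either property implies that it has a density (Sato (1999), theorem 27.7). This is case (b). ∎

**Proof of lemma 5:**

Enumerate a countable dense set of pairs $(\mu,\tau)$, where $\mu$ is a law and $\tau\in I$. Call a pair *compatible* if $\|\mu*g_\tau-\hat P_n\|_K<n^{-1/4}$. Let $\tilde\sigma_n$ be the supremum of $\tau$ over the compatible pairs in the list. Let $(\mu_n,\tau_n)$ be the first of these pairs with $\tau_n>\tilde\sigma_n-1/n$. If no pair is compatible, use fixed values.

Almost surely, for large $n$, the true pair $(f,\sigma)$ is compatible. By (F2), so are all pairs near it. Hence $\tilde\sigma_n\ge\sigma$, and $\mu_n*g_{\tau_n}\to P_{f,\sigma}$ weakly.

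Suppose that $\tau_n\to\tau$ along a subsequence. Then $\tau\ge\sigma$, and (F2) gives $\mu_n\to\mu$ with $f=\mu*Q_{\sigma,\tau}$. On $\mathcal M^*$ this forces $\tau=\sigma$, and $\mu$ has density $f$. The distribution functions converge uniformly because the limit is continuous. ∎

**Proof of theorem 2:**

The atomic case follows from lemma 5 and theorem 1(b). For the diffuse case we use the following obstruction.

**(O)** *Let $\mathcal F$ carry a complete metric in which convergence implies $L_1$-convergence, and fix $\sigma\in[a,b)$. Suppose that the weak closure of every nonempty open subset of $\mathcal F$ contains some $f*Q_{\sigma,\tau}$ with $f\in\mathcal F$ and $\tau>\sigma$. Then the scale is not estimable from below on $\mathcal F\times I$.*

Indeed, for an estimator from below, the sets

$$\{f'\in\mathcal F:\ P_{f',\sigma}(\hat\sigma_n\le\sigma)\ge1/2\ \text{ for all }n\ge N\},\qquad N\in\mathbb N,$$

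cover $\mathcal F$, and they are closed by (F3). One of them contains a nonempty open set. By (F2) and (F3), its defining inequalities pass to the weak limit $f*Q_{\sigma,\tau}$. They then say that $P_{f,\tau}(\hat\sigma_n\le\sigma)\ge1/2$ for all $n\ge N$. This contradicts consistency at $(f,\tau)$.

We claim that (O) applies to $\mathcal F_E$, with the $L_1$-metric, whenever the complement of $E$ has positive measure in every interval. Consider the ball of radius $r$ around $f\in\mathcal F_E$. By (F1) there is $\tau>\sigma$ such that $h=f*Q_{\sigma,\tau}$ satisfies $\|h-f\|_1<r$.

In each interval $[j/m,(j+1)/m)$, spread the mass of $h1_E$ uniformly over the part of the interval outside $E$. Call the resulting function $k_m$. The densities $h1_{E^c}+k_m$ lie in $\mathcal F_E$ and converge weakly to $h$. Their distance from $f$ is at most $\int_{E^c}|h-f|+\int_Eh=\|h-f\|_1<r$. This proves the claim.

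Now choose a Borel set $E$ such that both $E$ and its complement have positive measure in every interval. For $\sigma<\rho<\tau$, any law $\mu*Q_{\sigma,\tau}=(\mu*Q_{\sigma,\rho})*Q_{\rho,\tau}$ is a convolution of two densities $h_1$ and $h_2$. Its density dominates the nonzero continuous function $\min(h_1,1)*\min(h_2,1)$, so it cannot vanish on $E$.

Hence $\mathcal F_E\times I$ is a solid submodel of $\mathcal M^*$. On it the scale is estimable by lemma 5, but not from below by (O). Theorem 1(a) gives $R(\mathcal M^*)\ge R(\mathcal F_E\times I)=1$. The last assertion follows from lemma 4. ∎

**Proof of theorem 3:**

A law with a normal component has a strictly positive density, and $e^{jx^2}$ is not integrable under it for large $j$. So all the models lie in $\mathcal M^*$, and $\sigma$ is estimable on them. All of them are solid.

Suppose that $\mathcal F\subset\bigcup_jK_j$, where each $K_j$ is a weakly closed set of laws without normal components. By (F2), the sets $(\mathcal F\cap K_j)\times I$ are shielded. So $f$ is estimable by lemmas 2 and 1.

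For the positive assertions in (a) and (b), take $K_j=\{\mu:\mu(J_j)=0\}$, where $J_j$ runs through the open intervals with rational endpoints. For the one in (c), take $K_j=\{\mu:\int e^\ell d\mu\le j\}$. These sets are weakly closed by the portmanteau theorem.

For the negative assertions it suffices, by theorem 1(a), to verify (O). For (a) this was done in the previous proof. The second class in (b) contains $\mathcal F_E$ for a nowhere dense set $E$ of positive measure.

The second class in (c) is complete under the norms $\|f\|_{(j)}=\int e^{jx^2}|f(x)|\,dx$, and compactly supported densities are dense in it. So every nonempty open set contains a set $\{f'\in\mathcal F:\|f'-f\|_{(j)}<r\}$ with $f$ compactly supported.

As $\tau\downarrow\sigma$, the density $h=f*Q_{\sigma,\tau}$ tends to $f$ in $L_1$ and stays bounded in $\|\cdot\|_{(2j)}$. By the Cauchy–Schwarz inequality, $\|h-f\|_{(j)}<r$ for some $\tau>\sigma$. The normalized restrictions of $h$ to $[-m,m]$ belong to $\mathcal F$ and converge to $h$ in $\|\cdot\|_{(j)}$. This verifies (O). ∎

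**Proof of theorem 4:**

The densities in $C_c^\infty$ are dense in $\mathcal S$. For rational $\tau\in(\sigma,b]$, the set of all $f\in\mathcal S$ of the form $\mu*Q_{\sigma,\tau}$ is closed by Lévy's continuity theorem. It contains no compactly supported density, since nondegenerate infinitely divisible laws have unbounded support (Sato (1999), section 24). So it is nowhere dense. Outside these countably many sets, $(f,\sigma)\in\mathcal M^*$.

For $M\in\mathbb N$, the set

$$O_M=\{f\in\mathcal S:\ P_{f,\sigma}(\|\hat f_n\|_2>M)>1/2\ \text{ for some }n\ge M\}$$

is open by (F3). To see that it is dense, take a density $f\in C_c^\infty$ and $\tau>\sigma$, and let $q$ be the density of $Q_{\sigma,\tau}$. Choose a smooth function $p\ge0$ of period one with $\int_0^1p=1$ and $\|f\|_2^2\int_0^1p^2>M^2$. Let $f_T$ be the density proportional to $f(x)p(Tx)$.

For large $T$ we have $\|f_T\|_2>M$. The estimator is consistent at $(f_T,\tau)$, and $P_{f_T,\tau}=P_{f_T*q,\sigma}$. Hence $f_T*q\in O_M$.

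As $T\to\infty$, the densities $f_T$ are uniformly bounded and converge weakly to $f$. By (F1), $f_T*q\to f*q$ in $L_1$, and by boundedness also in $L_2$. For normal errors, (F1) applies to every derivative of $q$ as well. Thus $f*q$ lies in the closure of $O_M$ for either choice of $\mathcal S$. Letting $\tau\downarrow\sigma$, so does $f$.

If $f\in\bigcap_MO_M$ and $M>\|f\|_2$, the MISE is at least $(M-\|f\|_2)^2/2$ for some $n\ge M$. Baire's theorem completes the proof. ∎

**Proof of theorem 5:**

Let $\varphi_\Delta$ be the centred normal density with variance $\Delta$, and put $s_*=\min(s,2)$. The constants $c,C>0$ do not depend on $n$, $f$ or $\sigma$, and $n$ is large.

*Upper bound.* The function $k$ is nonnegative. It is at most $e^{-2m}$ outside $[-1,1]$ and at least $1/2$ on $[-1/m,1/m]$. Its Fourier transform is bounded by $2$ and supported in $[-2em,2em]$, where $e^{b^2t^2/2}\le n^{1/8}$. With $\theta(\rho)=E\hat\theta(\rho)$, it follows that

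$$E\sup_{\rho\in I}|\hat\theta(\rho)-\theta(\rho)|^2\le Cm^2n^{-3/4}.$$

So the event $A_n=\{\sup_\rho|\hat\theta(\rho)-\theta(\rho)|\le e^{-2m}\}$ has probability at least $1-n^{-1/2}$.

Since $\theta(\sigma)=\int kf\le e^{-2m}$, on $A_n$ we have $\hat\sigma_n\le\sigma$ and $\theta(\hat\sigma_n)\le3e^{-2m}$. If $\Delta:=\sigma^2-\hat\sigma_n^2$ is positive, the mass condition on $f$ gives

$$\theta(\hat\sigma_n)=\int k\,(f*\varphi_\Delta)\ge\frac cm\exp\Big(-\frac{(S+1)^2}{2\Delta}\Big).$$

Hence $\Delta\le C/m$ on $A_n$, which proves the assertion about $\hat\sigma_n$.

On $A_n$, the squared $L_2$-error of (2.1) is at most a constant times

$$\int|\psi_f|^2(1-e^{-\Delta t^2/2})^2+\int_{|t|>\omega_n}|\psi_f|^2+n^{1/4}\int_{-\omega_n}^{\omega_n}|\hat\psi_n-\psi_f\psi_\sigma|^2 .$$

The first term is at most $C_0\Delta^{s_*}$ and the second at most $C_0\omega_n^{-2s}$. The third has expectation at most $2\omega_nn^{-3/4}$. We always have $\|\hat f_n\|_2^2\le\omega_nn^{1/4}$, so $A_n^c$ contributes $O(\omega_nn^{-1/4})$ to the MISE. The total is $O((\log n)^{-s_*/2})$.

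*Lower bound.* Put $T=2\sqrt{\log n}/a$ and $\Delta=\gamma/T$, where $\gamma>0$ is fixed below. We smooth a density by $\varphi_\Delta$ and then restore its gap without changing the frequencies in $[-T,T]$.

Let $d=\pi/(2T)$, $N=\lceil5/d\rceil$, $p=2N+4$, and

$$G(z)=\prod_{i=1}^N\Big(1-\frac{z^2}{i^2}\Big)\cdot\Big(\frac{\sin(\pi z/(2p))}{\pi z/(2p)}\Big)^p,\qquad\nu=\sum_{j\in\mathbb Z}(-1)^jG(j)\,\delta_{jd}.$$

We have $G(0)=1$ and $G(j)=0$ for $1\le|j|\le N$. For $|j|>N$,

$$|G(j)|\le p^p(N!)^{-2}j^{-4}\le e^{CN}j^{-4}.$$

Thus $\nu-\delta_0$ is concentrated outside $[-5,5]$, and $\int(1+x^2)\,d|\nu|\le e^{C_1T}$ for an absolute constant $C_1$. The function $G$ is integrable and of exponential type $\pi/2$, so $\psi_G$ vanishes outside $(-\pi/2,\pi/2)$. By Poisson's summation formula,

$$\psi_\nu(t)=\sum_{l\in\mathbb Z}\psi_G(\pi+dt+2\pi l)=0\qquad(|t|\le T). \tag{6.5}$$

Fix a smooth density $f_0$ that vanishes on $[-2,2]$, is positive for $|x|\ge3$, equals a multiple of $x^{-2}$ for large $|x|$, and has mass at least $3/4$ on $[-4,4]$. Fix a nonzero $\zeta\in C_c^\infty(3,4)$, and put

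$$f_1(x)=f_0(x)+\Delta^{(s+1)/2}\big(\zeta(x)\sin(x/\sqrt\Delta)\big)',\qquad h=f_1*\varphi_\Delta .$$

The added term has integral zero, tends to zero uniformly, and has bounded Sobolev norm of order $s$. So $f_1\in\mathcal F_s$ if $C_0$ is large. Both $f_1$ and $h$ are at least $c/(1+x^2)$ for $|x|\ge3$.

By Parseval's identity, the frequencies $|t|\le1$ contribute at least $c\Delta^2$ to $\|f_1-h\|_2^2$. The frequencies $|t-\Delta^{-1/2}|\le1$ contribute at least $c\Delta^s$, because $\psi_{f_0}$ and $\psi_\zeta$ decay faster than every power. Therefore

$$\|f_1-h\|_2^2\ge c\Delta^{s_*}. \tag{6.6}$$

Let $\chi$ be smooth with $1_{[-1,1]}\le\chi\le1_{[-3/2,3/2]}$, and put $r=\chi h$. Since $f_1$ vanishes on $[-2,2]$, the function $r$ and each of its derivatives are uniformly $O(e^{-1/(10\Delta)})$. Choose $\gamma=1/(10(C_1+1))$ and define

$$f_2=h-r*\nu=(1-\chi)h-r*(\nu-\delta_0).$$

The last term vanishes on $[-3,3]$ and is bounded in modulus by $Ce^{-T}/(1+x^2)$. So $f_2\ge0$, and $f_2$ vanishes on $[-1,1]$. It integrates to one by (6.5). The $L_1$-norm and the Sobolev norm of $r*\nu$ are $O(e^{-T})$, and $h\to f_0$ in $L_1$. Hence $f_2\in\mathcal F_s$, and (6.6) gives $\|f_1-f_2\|_2^2\ge c\Delta^{s_*}$.

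The pairs $(f_1,\sqrt{a^2+\Delta})$ and $(f_2,a)$ have observation densities $h*g_a$ and $f_2*g_a$. The first of these is at least $c/(1+x^2)$, and their difference is $D=r*\nu*g_a$. The function $\psi_{r*\nu}$ and its derivative are bounded uniformly in $n$ and vanish on $[-T,T]$. Therefore

$$\int\frac{D^2}{h*g_a}\le C\int\big(|\psi_D|^2+|\psi_D'|^2\big)\le C\int_{|t|>T}(1+t^2)e^{-a^2t^2}dt=o(1/n).$$

So the total variation distance between the two sample laws tends to zero. By the two-point argument, every estimator has MISE at least $c\|f_1-f_2\|_2^2\ge c(\log n)^{-s_*/2}$ at one of the two pairs. ∎

## References

C. Butucea & C. Matias (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11, 309–340.

A. Delaigle & P. Hall (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society, Series B*, 78, 231–252.

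A. Dembo & Y. Peres (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 106–117.

L. Devroye (1989). Consistent deconvolution in density estimation. *Canadian Journal of Statistics*, 17, 235–239.

D.L. Donoho (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1390–1420.

J. Fan (1993). Adaptively local one-dimensional subproblems with application to a deconvolution problem. *Annals of Statistics*, 21, 600–610.

D.A. Freedman (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics*, 36, 454–456.

É. Gassiat, S. Le Corff & L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 303–323.

A. Kneip, L. Simar & I. Van Keilegom (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics*, 184, 379–393.

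S. Kotekal (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems*, 37.

L. Le Cam & L. Schwartz (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31, 140–150.

C. Matias (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics*, 6, 271–292.

A. Meister (2004). On the effect of misspecifying the error density in a deconvolution problem. *Stuttgarter Mathematische Berichte*, Preprint 2004/003.

A. Meister (2006). Density estimation with normal measurement error with unknown variance. *Statistica Sinica*, 16, 195–211.

K. Sato (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

M. Schwarz & S. Van Bellegem (2010). Consistent density deconvolution under partially known error distribution. *Statistics and Probability Letters*, 80, 236–241.

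F.W. Steutel & K. van Harn (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.
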